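# CF-Induction with a Bounded γ-Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yamamoto, Ray and Inoue reconstructed CF-induction with two operators: the γ-operator, which inserts arbitrarily many literals into the clauses of a bridge formula, and anti-instantiation. We show that a bounded γ-operator is enough. We work in clausal logic without equality, with infinitely many constants, and with examples not entailed by the background theory. If the language bias allows all literals over $p$ predicate symbols, then every hypothesis is derivable, up to logical equivalence, with at most $\max(2,p-1)$ insertions per clause. This bound is optimal when $p\ge2$ and some predicate has arguments. Both the bridge formula and the insertions are determined by a large enough set of ground atoms and the one-element models of the hypothesis. For a bias generated by $r$ arbitrary literals, a hypothesis with $m$ clauses needs at most $\min(m,r)$ insertions per clause. We also show that the original completeness theorem fails as stated, because subsumption-minimal consequences need not exist. Our results use a repaired definition of bridge formulae.

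**Keywords:** inverse entailment, CF-induction, γ-operator, anti-instantiation.

## 1 Introduction

Explanatory induction seeks a hypothesis $H$ that is consistent with a background theory $B$ and, together with it, entails the examples $E$. Methods based on *inverse entailment* [4] look for $\neg H$ among the consequences of $B\wedge\neg E$. CF-induction [2] does so for full clausal theories. It collects some of these consequences in a *bridge formula* $CC$ and generalises $\neg CC$ with several operators.

Two simplifications of this generalisation process are known. Yamamoto, Ray and Inoue [14] insert literals into the clauses of $CC$ with the *γ-operator*, negate the result and apply anti-instantiation:

$$CC\ \xrightarrow{\ \gamma\ }\ G\ \xrightarrow{\ \text{complement}\ }\ \overline G\ \xrightarrow{\ \text{anti-instantiation}\ }\ H^*. \tag{1}$$

Their main theorem asserts that every hypothesis is equivalent to some such $H^*$. It places no bound on the insertions, and the choice of the inserted literals and of $CC$ is left to future work. Yamamoto, Inoue and Iwanuma [12] instead add tautologies to the bridge and generalise its complement by inverse subsumption. This permits the deletion of arbitrary literals and the addition of arbitrary clauses, as well as anti-instantiation.

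In this paper we determine how much of this work anti-instantiation can do alone, and hence how much must be left to the γ-operator. The conventions of Section 2 apply throughout. In particular, there is no equality, there are infinitely many constants, and $B\not\models E$. Our results are as follows.

1. Suppose the literals of a hypothesis with $m$ clauses are instances of $r$ literals allowed by the bias. Then $\min(m,r)$ insertions per clause give a subsumption-equivalent theory (Theorem 3).
2. For a bias closed under complementation and each $k\ge1$, we characterise the hypotheses derivable with $k$ insertions per clause, up to logical equivalence (Theorem 4).
3. Suppose the bias allows all literals over $p$ predicates. Then $\max(2,p-1)$ insertions per clause suffice up to logical equivalence, whatever the sizes of $B$, $E$ and $H$. The theory $G$ is given explicitly by a large enough set of ground atoms and the one-element models of $H$ (Theorem 5). The dependence on these models is unavoidable, and the bound is optimal if $p\ge2$ and some predicate has arguments (Theorem 6).
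4. For the same bias, the γ-step can be made independent of $H$ if two fixed unit clauses about a new predicate are added to $H$ (Corollary 1).

These results require a repair. With the definitions in [14], completeness fails for a background theory of two definite clauses (Example 2). We therefore also admit inclusion-minimal ground consequences into bridge formulae. This changes nothing whenever the assumption implicit in the proof in [14] holds.

Section 2 fixes the setting and makes this repair. Section 3 studies anti-instantiation. Section 4 introduces the bounded procedure and proves the upper and lower bounds. Section 5 compares the results with earlier work, and Section 6 lists some open questions.

## 2 Background

### 2.1 Notation and Terminology

We use a countable first-order language without equality. It has infinitely many ordinary constants and a separate infinite supply of Skolem constants. A *clause* is a finite set of literals, read as a universally closed disjunction. A *theory* is a finite set of clauses. The complement of a literal $l$ is $\bar l$, and $\equiv$ denotes logical equivalence.

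For clauses, $C\succeq D$ means that $C\theta\subseteq D$ for some substitution $\theta$. For theories, $H\succeq F$ means that every clause of $F$ is subsumed in this sense by a clause of $H$. We write $\sim$ for subsumption in both directions. A theory is *reduced* if none of its clauses subsumes another of its clauses or a proper subset of itself. Every theory can be made reduced, preserving $\sim$, by deleting clauses and literals [8]. A substitution is *generic* for $H$ if it maps the variables of $H$ to distinct ordinary constants not occurring in $H$.

We use two standard facts [6].

- *Herbrand's theorem.* A set of clauses without a Herbrand model has a finite unsatisfiable set of ground instances.
- *The Subsumption Theorem for unit clauses.* If a consistent set of unit clauses entails a non-tautological clause $C$, then one of them subsumes $C$.

A *cube* is a finite set of ground literals, read as a conjunction. The negation of a ground clause $D$ is the cube $\overline D=\{\bar l:l\in D\}$. For a finite set $\Delta$ of cubes, $\mathrm{cnf}(\Delta)$ is the set of all clauses formed by choosing one literal from each cube. By distributivity, $\mathrm{cnf}(\Delta)\equiv\bigvee\Delta$. The *complement* $\overline G$ of a theory $G$ is obtained by replacing the variables of each clause with new Skolem constants, negating each clause, and applying $\mathrm{cnf}$.

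A theory $H$ is an *anti-instance* of a ground theory $F$ if every clause of $F$ is an instance of a clause of $H$, and every clause of $H$ has an instance in $F$. This is the form of anti-instantiation used in the completeness proof of [14]. Section 4.3 treats a stricter form.

### 2.2 CF-Induction and the γ-Operator

Fix theories $B$ and $E$ without Skolem constants, and put $\Sigma=B\cup\overline E$. We assume $B\not\models E$, so $\Sigma$ is consistent.

The bias is a *production field* $\mathcal P=\langle\mathbf L\rangle$, where $\mathbf L$ consists of all instances of some set of literals without Skolem constants. Put $\mathbf K=\{\bar l:l\in\mathbf L\}$. A literal is *admissible* if it belongs to $\mathbf K$ and contains no Skolem constant. A clause or theory is admissible if all its literals are. The field is *symmetric* if $\mathbf K=\mathbf L$.

A *hypothesis* is an admissible theory $H$ such that $B\wedge H$ is consistent and $B\wedge H\models E$. The last condition holds iff $\Sigma\cup H$ is unsatisfiable.

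A *$\mathcal P$-consequence* is a clause over $\mathbf L$ entailed by $\Sigma$. It is a *characteristic clause* if no $\mathcal P$-consequence properly subsumes it. In [14], the bridge formula in (1) is a finite set of instances of characteristic clauses. The γ-operator replaces a clause with any finite number of its supersets. By iteration it produces exactly those theories $G$ in which every clause contains a clause of $CC$.

*Example 1.* Let $B=\{nat(0)\}$, $E=\{nat(s^n(0))\}$ and $H=\{nat(X)\supset nat(s(X))\}$. A set $H'$ of $n$ ground instances of $H$ is needed to prove $E$. The construction in [14] takes $G=\overline{H'}$, which has $2^n$ clauses of $n$ literals each.

The proof of Lemma 1 in [14] assumes that every $\mathcal P$-consequence is subsumed by a characteristic clause. This can fail, since subsumption has infinite ascending chains [3,6].

*Example 2.* Let $\mathbf L$ contain all literals over $t$ and $goal$, and let

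$$B=\{t(X,Y)\wedge t(Y,Z)\supset t(X,Z),\ \ t(X,X)\supset goal\},\qquad E=\{goal\}.$$

Then $H=\{t(a,a)\}$ is a hypothesis. Let $M$ make all $t$-atoms true and $goal$ false. We claim that $M$ satisfies every characteristic clause.

Let $C$ be a $\mathcal P$-consequence false in $M$. It consists of negative $t$-literals and possibly $goal$. Regard each literal $\neg t(u,v)$ of $C$ as an arc from $u$ to $v$, treating variables as new constants. If this graph were acyclic, its transitive closure would give a model of $\Sigma$ falsifying $C$. Hence it has a directed cycle of some length $n\ge1$. The clause

$$Z=\neg t(X_1,X_2)\vee\neg t(X_2,X_3)\vee\dots\vee\neg t(X_{2n},X_1)$$

is a $\mathcal P$-consequence, and it subsumes $C$ by going twice round that cycle. But $C\not\succeq Z$, since the graph of $Z$ has no closed walk of length $n$. Thus $C$ is not characteristic, which proves the claim.

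It follows that $M$ satisfies every possible $G$ in (1), and so falsifies $\overline G$ and all its anti-instances. Since $M\models H$, no theory equivalent to $H$ is derivable. Theorem 7 of [14] is therefore false as stated.

**Definition 1 (Bridge formula).** A *prime clause* is a ground $\mathcal P$-consequence no proper subset of which is a $\mathcal P$-consequence. A *bridge clause* is a prime clause or an instance of a characteristic clause. A *bridge formula* is a finite set of bridge clauses.

If a prime clause $D$ is subsumed by a characteristic clause $C$, then $C\theta\subseteq D$ forces $C\theta=D$. Hence Definition 1 adds no clauses when the assumption made in [14] holds.

The original definition also requires an instance of a characteristic clause that is new with respect to $B$. We omit this requirement, since a derivation of a theory consistent with $B$ necessarily uses a bridge clause not entailed by $B$.

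Prime clauses are non-empty because $\Sigma$ is consistent. For a finite set $\mathcal A$ of ground atoms, $CC_{\mathcal A}$ denotes the set of all prime clauses whose atoms lie in $\mathcal A$.

**Lemma 1.** *Let $H$ be a hypothesis. There is a finite set $H'$ of ground instances of clauses of $H$ such that $\Sigma\cup H'$ is unsatisfiable. For every such $H'$ the following hold.*

1. *If a set $I$ of literals of $H'$ meets every clause of $H'$, then $\overline D\subseteq I$ for some prime clause $D$.*
2. *If $\mathcal A$ contains the atoms of $H'$, then every model of $H$ falsifies a clause of $CC_{\mathcal A}$.*

*Proof.* Herbrand's theorem gives $H'$. The cube $I$ entails $H'$, so $\{\bar l:l\in I\}$ is a ground $\mathcal P$-consequence and contains a prime clause. For the second claim, let $I$ consist of the literals of $H'$ that are true in the given model. □

## 3 The Power of Anti-instantiation

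From now on, all cubes consist of literals from $\mathbf K$. Anti-instantiation cannot delete a literal, but it can make one redundant. For example, $q(a)\vee q(b)$ can be turned into $q(a)\vee q(X)$, which is equivalent to $q(a)$. The following notions describe when this is possible.

**Definition 2.** Let $\delta$ be a cube and $C$ an admissible clause.

1. $\delta^\uparrow$ is the set of admissible literals that have an instance in $\delta$, read as unit clauses.
2. $C$ *absorbs* a ground literal $l$ if some admissible literal has both $l$ and a literal of $C$ as instances.
3. A ground clause $T$ *exposes* $C$ if $T$ contains an instance of $C$ and $C$ absorbs every literal of $T$.

Note that $C$ absorbs all literals of its own ground instances. We first give a necessary condition for anti-instantiation, and then a sufficient one.

**Lemma 2.** *If $H$ is equivalent to an admissible anti-instance of $\mathrm{cnf}(\Delta)$, then $H\models\bigvee\Delta$, and $\delta^\uparrow\models H$ for every $\delta\in\Delta$.*

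*Proof.* Let $H^*$ be the anti-instance. It entails $\mathrm{cnf}(\Delta)$. Every clause of $H^*$ has an instance that meets $\delta$, and therefore contains a literal of $\delta^\uparrow$. Thus $\delta^\uparrow\models H^*$. □

**Lemma 3.** *Let $F$ be a ground theory over $\mathbf K$, and let $J$ be an admissible theory each of whose clauses $C$ is exposed by some $T_C\in F$.*

1. *If $J\models F$, then $F$ has an admissible anti-instance $H^*\equiv J$.*
2. *If $J\succeq F$, then $F$ has an admissible anti-instance $H^*\sim J$.*

*If the clauses $T_C$ are distinct, then $H^*$ is obtained by replacing each clause of $F$ with exactly one clause.*

*Proof.* Let $C\theta\subseteq T_C$. For each $l\in T_C-C\theta$, choose an admissible literal $\lambda_l$ having both $l$ and a literal of $C$ as instances. Rename these literals apart from each other and from $C$, and put

$$C^*=C\cup\{\lambda_l:l\in T_C-C\theta\}.$$

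Then $T_C$ is an instance of $C^*$. We have $C\subseteq C^*$. Mapping each $\lambda_l$ into $C$, while fixing the variables of $C$, shows that $C^*\succeq C$. Hence $C^*\sim C$.

For each remaining $T\in F$, let $T^\circ$ result from replacing its Skolem constants with distinct variables. This clause is admissible by our convention on $\mathbf L$. Since $J$ has no Skolem constants, $J\models T$ implies $J\models T^\circ$, and likewise for subsumption. Let $H^*$ consist of all the clauses $C^*$ and $T^\circ$. □

For a set $\mathcal A$ of ground atoms, let $\mathrm{Taut}(\mathcal A)$ be the set of cubes $\{A,\neg A\}$ with $A\in\mathcal A$. These are the negations of tautological clauses.

If $\delta^\uparrow$ is inconsistent, then it contains a positive and a negative literal whose atoms unify after renaming apart. Hence there is an admissible ground atom $z$ such that both $z$ and $\neg z$ are instances of members of $\delta^\uparrow$. We call $z$ a *clash atom* of $\delta$.

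Once tautologies are available, the conditions of Lemma 2 are also sufficient.

**Theorem 1.** *Let $\mathcal P$ be symmetric, $H$ an admissible theory and $\Delta$ a finite set of cubes. The following are equivalent.*

*(a) For some finite set $\mathcal A$ of admissible ground atoms, $\mathrm{cnf}(\Delta\cup\mathrm{Taut}(\mathcal A))$ has an admissible anti-instance equivalent to $H$.*

*(b) $H\models\bigvee\Delta$, and $\delta^\uparrow\models H$ for every $\delta\in\Delta$.*

*More precisely, assume (b). Choose a clash atom $z_\delta$ for each $\delta\in\Delta$ with $\delta^\uparrow$ inconsistent, and a generic $\sigma$ for $H$ that avoids their constants. Then any finite set of admissible ground atoms containing the $z_\delta$ and the atoms of $H\sigma$ can be used in (a).*

*Proof.* Lemma 2 shows that (a) implies (b), since the cubes of $\mathrm{Taut}(\mathcal A)$ are unsatisfiable.

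Assume (b), take $\sigma$ and $\mathcal A$ as described, and put $F=\mathrm{cnf}(\Delta\cup\mathrm{Taut}(\mathcal A))$. Let $J$ consist of all clauses $C\cup W$ such that $C\in H$ is not a tautology, and $W$ consists of one literal on each atom of $\mathcal A$ not occurring in $C\sigma$. For fixed $C$, the conjunction of the ground clauses $W$ is unsatisfiable. Hence $J\equiv H$, and so $J\models F$.

Fix $C\cup W\in J$. We claim that it absorbs a literal of every $\delta\in\Delta$.

- Suppose $\delta^\uparrow$ is consistent. Since $\delta^\uparrow\models C$, some member of $\delta^\uparrow$ subsumes $C$. This member has an instance in $C$ and an instance in $\delta$.
- Suppose $\delta^\uparrow$ is inconsistent. If $z_\delta$ occurs in $C\sigma$, then it already occurs in $C$, by the choice of $\sigma$. Otherwise it occurs in $W$. Thus $C\cup W$ contains $z_\delta$ or $\neg z_\delta$, and each of these is an instance of a member of $\delta^\uparrow$.

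From the cubes of $\mathrm{Taut}(\mathcal A)$ choose exactly the literals of $C\sigma\cup W$. This is possible because $C\sigma$ is not a tautology. From every other cube choose a literal absorbed by $C\cup W$. The resulting clause of $F$ exposes $C\cup W$, and Lemma 3 gives (a). □

## 4 Bounding the γ-Operator

Section 4.1 defines the bounded procedure and treats arbitrary production fields. Section 4.2 gives exact bounds for symmetric fields. Section 4.3 considers stricter conventions for the last two steps.

### 4.1 Deriving Hypotheses for Arbitrary Production Fields

**Definition 3.** A theory $H^*$ is *$k$-derivable* if it can be constructed as follows.

- Step 1. Choose a bridge formula $CC$.
- Step 2. Choose a theory $G$ whose clauses have the form $D\cup X$, with $D\in CC$ and $|X|\le k$.
- Step 3. Form $\overline G$.
- Step 4. Choose an admissible anti-instance $H^*$ of $\overline G$ that is consistent with $B$.

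This is procedure (1) with at most $k$ literals inserted, in total, into each clause of $G$.

A *$k$-cube* is a cube $\overline D\cup X$, where $D$ is a ground bridge clause and $|X|\le k$. For every finite set $\Delta$ of $k$-cubes, Steps 1–3 can produce $\mathrm{cnf}(\Delta)$. Conversely, $\overline G$ has this form in every successful derivation. Indeed, bridge clauses are closed under instantiation, and every literal of $\overline G$ lies in $\mathbf K$ because it is an instance of a literal of $H^*$.

Soundness is proved as in [14].

**Theorem 2 (Soundness).** *Every $k$-derivable theory is a hypothesis.*

*Proof.* We have $\Sigma\models G$ and $H^*\models\overline G\models\neg G$. Hence $\Sigma\cup H^*$ is unsatisfiable. Step 4 supplies the other requirements. □

**Theorem 3 (Completeness for arbitrary fields).** *Let $H$ be a hypothesis with $m$ clauses. Let $\Lambda$ be a set of $r$ admissible literals such that every literal of $H$ is an instance of a member of $\Lambda$, and put $k=\min(m,r)$. Then some $H^*\sim H$ is $k$-derivable. If no proper subset of $H$ is a hypothesis, then some $H^*\sim H$ is $(k-1)$-derivable.*

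*Proof.* We may assume that $H$ is reduced. Take a generic $\sigma$, a set $H'\supseteq H\sigma$ as in Lemma 1, and a finite $\mathcal A$ containing the atoms of $H'$. Let $U$ be the set of literals of $H'$.

Say that a cube *serves* $C\in H$ if some member of $\Lambda$ has an instance in the cube and an instance in $C$. In that case $C$ absorbs a literal of the cube. A cube is *full* if it serves every clause of $H$. Let $\Delta_j$ be the set of all full $j$-cubes with atoms in $\mathcal A$. The proof has four parts.

(a) *Every $I\subseteq U$ that meets all clauses of $H'$ contains a cube $\delta_I\in\Delta_{k-1}$.*

Start with the non-empty cube $\overline D\subseteq I$ given by Lemma 1. It serves at least one clause and contains an instance of at least one member of $\Lambda$. While some $C\in H$ is unserved, add a literal of $I\cap C\sigma$. This literal is an instance of some $\lambda\in\Lambda$ that has an instance in $C$. Since $C$ was unserved, $\lambda$ previously had no instance in the cube. Thus each step serves a new clause and uses a new member of $\Lambda$. There are at most $k-1$ steps.

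(b) *For $j\ge k-1$, we have $H\succeq\mathrm{cnf}(\Delta_j)$.*

Suppose that $T\in\mathrm{cnf}(\Delta_j)$ contains no clause of $H'$. Then $I=U-T$ meets every clause of $H'$. The cube $\delta_I\in\Delta_j$ is disjoint from $T$, which is impossible.

(c) *Every $C\in H$ is exposed by a clause of $\mathrm{cnf}(\Delta_k)$.*

For $l\in C\sigma$, put $I_l=(U-C\sigma)\cup\{l\}$. If $I_l$ missed a clause of $H'$, that clause would be a proper subset of $C\sigma$. Undoing $\sigma$, some clause of $H$ would then subsume a proper subset of $C$, although $H$ is reduced. Hence (a) applies to $I_l$.

The cube $\delta_{I_l}\cup\{l\}$ belongs to $\Delta_k$ and meets $C\sigma$ exactly in $l$. These cubes are therefore distinct for distinct $l$. Choose $l$ from each of them, and choose a literal absorbed by $C$ from every other cube. The resulting clause exposes $C$.

(d) *If no proper subset of $H$ is a hypothesis, then every $C\in H$ is exposed by a clause of $\mathrm{cnf}(\Delta_{k-1})$.*

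Some clause of $\mathrm{cnf}(\Delta_{k-1})$ contains an instance $C\theta$. Otherwise, by (b), $H-\{C\}$ would entail $\mathrm{cnf}(\Delta_{k-1})$. The latter is inconsistent with $\Sigma$, so $H-\{C\}$ would be a hypothesis. Among the choices that form this clause, keep those lying in $C\theta$, and change the others to literals absorbed by $C$. The new clause exposes $C$.

Both claims now follow from Lemma 3. □

The proof can use $CC_{\mathcal A}$ as the bridge formula, by keeping in $\Delta_j$ only the cubes built on prime clauses. The second claim shows that a hypothesis with one clause needs no insertion, even if it is recursive.

*Example 3.* Take $n=2$ in Example 1, and write $C$ for the clause of $H$. Let $G=CC$ consist of the prime clauses $nat(0)$, $\neg nat(s^2(0))$ and $nat(s(0))\vee\neg nat(s(0))$. Then $\overline G$ consists of

$$\neg nat(0)\vee nat(s(0))\vee nat(s^2(0)),\qquad \neg nat(0)\vee\neg nat(s(0))\vee nat(s^2(0)).$$

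These are instances of $C\vee nat(Y)$ and $C\vee\neg nat(Y)$, respectively. Both of the latter are subsumption-equivalent to $C$.

### 4.2 The Exact Number of Insertions

In a symmetric field, each ground clause $A\vee\neg A$ over $\mathbf L$ is a $\mathcal P$-consequence and contains a non-empty prime clause. Hence $\{A,\neg A\}$ is a $1$-cube. Together with Theorem 1, this determines the power of the bounded operator.

**Theorem 4.** *Let $\mathcal P$ be symmetric, $H$ a hypothesis and $k\ge1$. A theory equivalent to $H$ is $k$-derivable iff every Herbrand model of $H$ satisfies a $k$-cube $\delta$ with $\delta^\uparrow\models H$.*

*Proof.* Necessity is Lemma 2. Conversely, suppose the condition holds. Then $H$, together with the negations of all $k$-cubes $\delta$ with $\delta^\uparrow\models H$, has no Herbrand model. By Herbrand's theorem, $H\models\bigvee\Delta$ for a finite set $\Delta$ of these cubes. Apply Theorem 1, which adds only $1$-cubes. □

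Now let $Q$ be a set of $p$ predicate symbols, and let $\mathcal P_Q$ be the field of all literals over $Q$. The theories $B$ and $E$ may contain other predicates.

An interpretation of the ground $Q$-atoms is *uniform* if the value of an atom depends only on its predicate. The $2^p$ uniform interpretations correspond to the one-element structures for $Q$. Let $S(H)$ be the set of those that satisfy $H$. It can be computed by erasing all arguments in $H$ and taking the propositional models.

Fix an ordinary constant $c$, put $z_q=q(c,\dots,c)$ for $q\in Q$, and fix an enumeration of the ground clauses.

**Definition 4.** Let $\mathcal A$ be a finite set of ground $Q$-atoms containing every $z_q$, and let $S$ be a set of uniform interpretations. The theory $G(\mathcal A,S)$ consists of the following clauses.

1. $A\vee\neg A$, for each admissible $A\in\mathcal A$.
2. $D\vee\neg A\vee A'$, for each $D\in CC_{\mathcal A}$ and all $A,A'\in\mathcal A$ with the same predicate.
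3. One clause for each $\eta\in S$ that falsifies a member of $CC_{\mathcal A}$. Take the first such member $D$. For each $q\in Q$ not occurring in $D$, insert the literal on $z_q$ that is false in $\eta$.

Clauses of the three kinds arise from $CC_{\mathcal A}$ by at most $1$, $2$ and $p-1$ insertions, respectively. Below, "all sufficiently large $\mathcal A$" means all finite $\mathcal A$ containing a certain finite set, which may depend on $B$, $E$ and $H$.

**Theorem 5 (Completeness for $p$ predicates).** *Let $H$ be a hypothesis for the field $\mathcal P_Q$. For all sufficiently large $\mathcal A$, the complement of $G(\mathcal A,S(H))$ has an admissible anti-instance $H^*\equiv H$. In particular, $H^*$ is $\max(2,p-1)$-derivable, and at most $|S(H)|\le2^p$ clauses receive more than two literals.*

*Proof.* Take a generic $\sigma$ avoiding $c$, and $H'\supseteq H\sigma$ as in Lemma 1. Let $\mathcal A$ contain the atoms of $H'$ and every $z_q$. Let $\Delta$ consist of the negations of the clauses of kinds 2 and 3. We check condition (b) of Theorem 1.

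Let $M\models H$. By Lemma 1, $M$ falsifies some $D\in CC_{\mathcal A}$. If $M$ gives different values to two atoms of $\mathcal A$ with the same predicate, then it falsifies a clause of kind 2. Otherwise $M$ agrees on $\mathcal A$ with a uniform interpretation $\eta$. Then $\eta\models H\sigma$, and so $\eta\in S(H)$. Also $\eta$ falsifies $D$, so there is a clause of kind 3 for $\eta$. That clause is false in $\eta$, and hence in $M$. Therefore $H\models\bigvee\Delta$.

If $\delta$ comes from a clause of kind 2, then $\delta^\uparrow$ contains the most general literals of both signs for some predicate $q$. It is inconsistent, with clash atom $z_q$. If $\delta$ comes from the clause of kind 3 for $\eta$, then all its literals are true in $\eta$, and it mentions every predicate of $Q$. Thus $\delta^\uparrow$ is consistent and forces every predicate to have the constant value given by $\eta$. Since $\eta\models H$, we obtain $\delta^\uparrow\models H$.

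The clauses of kind 1 supply the tautologies required by Theorem 1. □

Steps 1 and 2 thus require no selection of individual clauses or literals. It suffices to let $\mathcal A$ run through a fixed increasing sequence that exhausts the ground $Q$-atoms, and to try the finitely many sets $S$.

**Theorem 6 (Optimality).** *Consider the field $\mathcal P_Q$.*

1. *Suppose $p\ge2$ and some predicate of $Q$ has positive arity. Then there are $B$, $E$ and a hypothesis $H$ such that no theory equivalent to $H$ is $k$-derivable for $k<\max(2,p-1)$.*
2. *If $S(H_1)\ne S(H_2)$, then no single theory $G$ yields equivalents of both $H_1$ and $H_2$ in Steps 3 and 4.*

*Proof.* (1) Write $Q=\{q_1,\dots,q_p\}$, with $q_2$ of positive arity. Let $B=\emptyset$ and $E=\{z_{q_1}\}$. A non-tautological consequence of $\Sigma$ contains $\neg z_{q_1}$. If it is prime or characteristic, it must also subsume $\neg z_{q_1}$. Hence every non-tautological bridge clause consists of negative $q_1$-literals. A satisfiable $k$-cube therefore has at most $k$ literals with predicates other than $q_1$.

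First let $H$ consist of the most general positive unit clause of each predicate. Suppose an equivalent theory is $k$-derivable. By Lemma 2, the interpretation making all atoms true satisfies a $k$-cube $\delta$ with $\delta^\uparrow\models H$. If $\delta$ omitted $q_i$, then making $q_i$ false everywhere and all other predicates true would satisfy $\delta^\uparrow$ but not $H$. Thus $k\ge p-1$.

Next let

$$H=\{z_{q_1},\ q_2(a,\dots,a),\ \neg q_2(b,\dots,b)\},$$

where $a$ and $b$ are distinct constants. Suppose again that an equivalent theory is $k$-derivable. The Herbrand model in which only $q_2(b,\dots,b)$ is false satisfies a $k$-cube $\delta$ with $\delta^\uparrow\models H$. Unless $\delta$ contains $q_2$-literals of both signs, $\delta^\uparrow$ has a uniform model. But $H$ has none. Thus $k\ge2$. One of these two hypotheses gives the required bound.

(2) A clause and its instances have the same value in every uniform interpretation. Hence $S(H^*)=S(\overline G)$ for every anti-instance $H^*$ of $\overline G$. Equivalent theories also have the same uniform models. □

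For unary predicates, the first hypothesis in this proof is equivalent to

$$\{q_p(X)\}\cup\{q_{i+1}(X)\supset q_i(X):1\le i<p\}.$$

All $p$ of these clauses are needed to explain $E$. So the second bound of Theorem 3 is attained as well, by a definite program.

The remaining choice of $S$ disappears if the hypothesis may mention one new predicate.

**Corollary 1.** *Let $d$ be a unary predicate not occurring in $B$, $E$ or $Q$, and let $a,b$ be distinct ordinary constants. In the field $\mathcal P_{Q\cup\{d\}}$, put*

$$G_{\mathcal A}=\{D\vee\neg d(a)\vee d(b):D\in CC_{\mathcal A}\}\cup\{A\vee\neg A:A\in\mathcal A\text{ admissible}\}.$$

*For every hypothesis $H$ over $Q$ and all sufficiently large $\mathcal A$, the theory $\overline{G_{\mathcal A}}$ has an admissible anti-instance equivalent to the hypothesis $H\cup\{d(a),\neg d(b)\}$.*

*Proof.* A Herbrand model of $B\wedge H$ can be extended to satisfy the two new unit clauses, so the enlarged theory is a hypothesis. By Lemma 1, for large $\mathcal A$ it entails the disjunction of the cubes $\overline D\cup\{d(a),\neg d(b)\}$. Each of these has clash atom $d(c)$. Apply Theorem 1. □

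### 4.3 Removing Redundant Clauses

It is suggested in [14] that tautologies and properly subsumed clauses be removed from $\overline G$. One may also require anti-instantiation to replace each remaining clause with exactly one clause. Call a derivation *strict* if it follows both conventions. The preceding constructions need not be strict, but strictness costs at most one further insertion.

**Theorem 7.** *For the field $\mathcal P_Q$, every hypothesis is equivalent to a theory that is $\max(3,p)$-derivable by a strict derivation.*

*Proof.* We may write $H=\{C_1,\dots,C_m\}$, where the clauses are non-tautological and share no variables. Take a generic $\sigma$, and $H'\supseteq H\sigma$ as in Lemma 1.

For this proof choose distinct ordinary constants $c,c_0,\dots,c_m$ not occurring in $H\sigma$, and put $z_q=q(c,\dots,c)$. For $q$ of positive arity, define the *switch atoms* $u^q_t=q(c_t,\dots,c_t)$ for $0\le t\le m$. The two *guards* of such a predicate are $\neg u^q_0$ and $u^q_m$. The guards of a nullary predicate $q$ are $\neg q$ and $q$. Let $\mathcal A$ consist of the atoms of $H'$, the $z_q$ and the switch atoms.

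Let $\Delta$ consist of $\mathrm{Taut}(\mathcal A)$ and the following cubes, for every $D\in CC_{\mathcal A}$:

- (i) $\overline D\cup\{u^q_{i-1},\neg u^q_i,l\}$, where $q$ has positive arity, $1\le i\le m$ and $l\in C_i\sigma$;
- (ii) $\overline D\cup\{g,l\}$, where $g$ is a guard and $l$ is a literal of $H\sigma$ with the same predicate and the opposite sign;
- (iii) $\overline D$ together with the $p$ guards true in $\eta$, for each $\eta\in S(H)$.

All of these are $\max(3,p)$-cubes. For a truth assignment $N$ on $\mathcal A$, let $T_N$ be the clause of all literals on $\mathcal A$ that are false in $N$. Since $\mathrm{Taut}(\mathcal A)\subseteq\Delta$, the non-tautological clauses of $\mathrm{cnf}(\Delta)$ form the theory

$$F=\{T_N:N\text{ satisfies no cube of }\Delta\}.$$

None of them is properly subsumed in $\mathrm{cnf}(\Delta)$. So $F$ is what remains after the redundant clauses are removed. We verify the assumptions of Lemma 3 in four parts.

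(a) *$H\models F$.*

Let $M\models H$, and take $D\in CC_{\mathcal A}$ false in $M$. Suppose some predicate $q$ has no true guard. Then $u^q_0$ is true and $u^q_m$ is false, so $u^q_{i-1}\wedge\neg u^q_i$ is true for some $i$. As $M\models C_i\sigma$, a cube of kind (i) is true.

Otherwise choose a true guard for each predicate, and let $\eta$ be the uniform interpretation satisfying these guards. If $\eta\in S(H)$, a cube of kind (iii) is true in $M$. If not, $\eta$ falsifies some $C_i\sigma$. A literal of this clause that is true in $M$ has the opposite sign to the chosen guard of its predicate. Hence a cube of kind (ii) is true.

(b) *Construction of a theory $J\equiv H$.*

For uniform $\eta$, let $W_\eta$ consist of the $p$ literals on the $z_q$ that are false in $\eta$. If $\eta\notin S(H)$, let $j(\eta)$ be the least index of a clause false in $\eta$. Let $J$ consist of the non-tautological clauses among

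- $C_i\cup W_\eta$, where $\eta\models C_i$ or $i=j(\eta)$;
- $C_i\cup W_\eta\cup\{\bar l\}$, where $\eta\not\models C_i$, $i\ne j(\eta)$ and $l\in C_{j(\eta)}\sigma$.

Clearly $H\models J$. Conversely, $J$ entails every $C_i\cup W_\eta$. In the second case this follows by resolution with $C_{j(\eta)}\sigma\cup W_\eta$. The conjunction of all the $W_\eta$ is unsatisfiable, so $J\models H$.

(c) *Every $R\in J$ is exposed by a clause of $F$.*

Fix $i$ and $\eta$ from which $R$ arises. The clause $R\sigma$ is not a tautology, since $\sigma$ sends the variables of $R$ to distinct constants absent from $R$. It contains no switch atom. Call a predicate *mixed* if it occurs in $R$ with both signs. A mixed predicate has positive arity.

Define $N_R$ as follows. It falsifies every literal of $R\sigma$. For mixed $q$, it makes $u^q_t$ true iff $t<i$. On all other atoms it agrees with $\eta$. Since $W_\eta\subseteq R$, it agrees with $\eta$ on every atom whose predicate is not mixed. Both guards of a mixed predicate are false in $N_R$.

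No cube of $\Delta$ is true in $N_R$:

- A true cube of kind (i) would need a mixed predicate and the index $i$. But $C_i\sigma$ is false.
- A true cube of kind (ii) would need a true guard, and so an unmixed predicate. Two literals of opposite signs on such a predicate cannot both be true.
- A true cube of kind (iii) would require that no predicate is mixed. Then $N_R$ agrees with $\eta$ throughout $\mathcal A$, and the guards show that $\eta\in S(H)$. But $C_i\sigma$ is false.

Hence $T_{N_R}\in F$. This clause contains $R\sigma$, and each of its literals has the predicate and sign of a literal of $R$. It therefore exposes $R$.

(d) *The assignment $N_R$ determines $R$.*

Its values on the $z_q$ determine $\eta$. Its values on the switch atoms show whether some predicate is mixed. If none is, then all literals of $R$ are false in $\eta$, which forces $R=C_{j(\eta)}\cup W_\eta$. Otherwise the switch atoms determine $i$, and then $i$ and $\eta$ determine which of the two forms $R$ has. In the second form, the atom of $l$ is the only non-switch atom on which $N_R$ and $\eta$ differ. This determines $l$.

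By Lemma 3, replacing each clause of $F$ with exactly one clause yields an admissible anti-instance equivalent to $H$. □

## 5 Related Work

The procedure studied here is due to Yamamoto, Ray and Inoue [14], building on Inoue [2]. Its authors proposed three further tasks: to study restrictions of the γ-operator, to find the inserted literals automatically, and to ease the selection of the bridge formula. Theorems 3, 4 and 6 address the first task for restrictions on the number of insertions. Theorem 5 addresses the other two for the fields $\mathcal P_Q$.

The closest later result is that of Yamamoto, Inoue and Iwanuma [12]. They show that, after suitable tautologies are added to a bridge theory, a hypothesis subsumes its complement with redundant clauses removed. The same authors relate this method to the γ-operator in [13]. Our use of tautologies comes from this line of work. Part (b) of the proof of Theorem 3 is a form of the duality used there, which goes back to the residue hypotheses of A. Yamamoto [11].

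The method of [12] has no γ-step, but its generaliser may delete literals and add clauses freely. Our results bound what is needed when neither operation is available. Theorem 1 characterises what anti-instantiation can reach once tautologies are added, and Corollary 1 leaves it as the only operator involving a choice, at the price of two extra unit clauses. Related completeness results for Horn theories include Muggleton's enlarged bottom set [5] and Toth's theorem for Imparo [9].

Several other ingredients are known. Lemma 3 runs Plotkin's reduction of clauses [8] backwards. Splitting $C$ into the clauses $C\cup W$ is the or-introduction of Idestam-Almquist [1]. Erasing arguments is the propositional abstraction of Plaisted [7]. The switch atoms in Theorem 7 adapt the familiar use of auxiliary variables to shorten clauses [10]. The chain of cycles in Example 2 is of the kind used in the study of refinement operators [3,6].

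## 6 Conclusion and Future Work

With the repaired definition of bridge formulae, CF-induction remains sound and complete when the γ-operator is bounded. For the field of all literals over $p\ge2$ predicates, not all nullary, the exact worst-case number of insertions per clause is $\max(2,p-1)$. Apart from a large enough set of atoms, the only information about the hypothesis needed before anti-instantiation is its set of one-element models.

These results concern the operators required for completeness, and we make no claim about running time. The complement can be exponentially large, the derived theory can be very redundant, and anti-instantiation still involves many choices. Finding a good strategy for those choices is the main practical question. Two theoretical questions also remain: whether the extra insertion in Theorem 7 is necessary, and how Theorem 4 extends to $k=0$ and to fields that are not symmetric.
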